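# The fractional stochastic heat equation along a moving point: equivalence with the bifractional Brownian motion and estimation of the drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed point in space, the solution to the fractional stochastic heat equation with white or Riesz noise is a bifractional Brownian motion. We find all the continuous motions of the observation point that preserve its law up to equivalence: they are the paths for which an explicit quartic energy is finite. For white noise and a Laplacian of order $\alpha\in(\frac43,2)$ these paths form the Sobolev space $W^{\frac1\alpha+\frac14,4}$, while for $\alpha\le\frac43$ they are constant. The same energy decides whether one moving sensor can separate the drift from the volatility. For a class of paths with infinite energy we construct an asymptotically normal estimator of the drift with the optimal rate.

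## 1. Introduction

This work concerns the equation
$$\frac{\partial u_{\theta,\sigma}}{\partial t}(t,y)=-\theta(-\Delta)^{\frac\alpha2}u_{\theta,\sigma}(t,y)+\sigma\dot W(t,y),\qquad t\ge0,\ y\in\mathbb R^d,\tag{1}$$
started from zero. Here $\theta,\sigma>0$, $\alpha\in(1,2]$, and the Gaussian noise $W$ is white in time and has a white or Riesz covariance in space. For fixed $y$, the solution is a multiple of a bifractional Brownian motion (bi-fBm). Mahdi Khalil and Tudor [12] built their temporal estimators of $\theta$ on this fact, which presupposes a sensor that stands still. We ask how much the sensor may move: *for which paths $x$ is the law of $t\mapsto u_{\theta,\sigma}(t,x_t)$ equivalent to the law of that bi-fBm?*

Temporal variations at fixed sites have been studied in [3, 6, 14, 15], and more recently in [10, 13] for nonlinear fractional equations. The result closest to ours is due to Hildebrandt and Trabs [8, Proposition 2.3]. They treat the classical equation on an interval, allowing a constant transport term, and show that one fixed site determines only one combination of the parameters. On the whole space, constant transport corresponds to uniform motion of the sensor. We know of no earlier criterion for general paths, even for $\alpha=2$. In a different setting, Fan and Sung [7] characterized the quasisymmetric reparametrizations of the circle that preserve the log-correlated field up to equivalence. They also reduce their problem to a Hilbert–Schmidt condition.

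We answer the question for every continuous path, in every dimension, and for the whole range of Riesz kernels. The two laws are equivalent if the energy $\mathcal E(x)$ of Definition 1 is finite, and singular otherwise (Proposition 3). This has the following consequences.

- For space-time white noise and $\frac43<\alpha<2$, equivalence holds exactly when
$$\iint\frac{|x_t-x_s|^4}{|t-s|^{2+4/\alpha}}\,ds\,dt<\infty.\tag{2}$$
- For $\alpha\le\frac43$, every nonconstant path produces a singular law, however slow or smooth it is.
- The classical equation with white noise is a critical case, in which (2) is necessary but not sufficient.
- For $d=1$, one sensor identifies both $\theta$ and $\sigma$ exactly when $\mathcal E(x)=\infty$.
- From $n$ equally spaced observations at constant nonzero velocity, with $\sigma$ unknown, the optimal rate for $\theta$ is $n^{\frac32-\frac2\alpha}$ if $\alpha<\frac43$ and $(\log n)^{-\frac12}$ if $\alpha=\frac43$. No consistent estimator exists if $\alpha>\frac43$.

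The threshold $\frac43$ for uniform motion is of the same nature as Cheridito's threshold for the mixed fractional Brownian motion [5]. The idea of separating two parameters through a second-order term in quadratic variations appears in Anderes [1]. For a general path the increments are not stationary, and interactions between different scales enter the answer.

Section 2 collects properties of the solution and defines the energy. Section 3 proves the criterion, and Section 4 deals with estimation.

Throughout, $c,C$ are positive constants whose values may vary, and $a\asymp b$ means $ca\le b\le Ca$. We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms.

## 2. The solution along a path

### 2.1. General properties of the solution

Let $0\le\gamma<d<\alpha+\gamma$. The noise is the centered Gaussian family with
$$\mathbf E\,W(f)^2=(2\pi)^{-d}\int_0^\infty\!\!\int_{\mathbb R^d}|\hat f(t,\xi)|^2|\xi|^{-\gamma}d\xi\,dt,$$
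where the hat denotes the Fourier transform in space. The case $\gamma=0$, $d=1$ is the space-time white noise. Put
$$\beta=d-\gamma,\qquad K=1-\frac\beta\alpha\in(0,1),\qquad \kappa=\frac2\alpha-K>0,$$
$$V(h,z)=(2\pi)^{-d}\int_{\mathbb R^d}\big(1-e^{-h|\xi|^\alpha}\cos(\xi\cdot z)\big)|\xi|^{-\alpha-\gamma}d\xi,\qquad v_0=V(1,0).$$
Let $u=u_{1,1}$ be the continuous version of the mild solution. We will use the following facts.

- By the Wiener isometry,
$$\mathbf E\,u(s,y)u(t,y+z)=\tfrac12\big[V(t+s,z)-V(|t-s|,z)\big].\tag{3}$$
For $z=0$ this equals $\frac{v_0}2[(t+s)^K-|t-s|^K]$, the covariance of a multiple of the bi-fBm $B^{\frac12,K}$.
- A change of variables in $\xi$ shows that $u_{\theta,\sigma}$ has the law of
$$(t,y)\mapsto\rho\,u(t,\lambda y),\qquad \lambda=\theta^{-1/\alpha},\quad\rho^2=\sigma^2\theta^{-\beta/\alpha}.\tag{4}$$
- The function $V$ is continuous, positive away from the origin, and smooth for $h>0$. It satisfies $V(c^\alpha h,cz)=c^{\alpha-\beta}V(h,z)$. Hence $V(h,z)\asymp h^K+|z|^{\alpha-\beta}$, and $V(1,w)/|w|^{\alpha-\beta}$ has a positive limit at infinity.
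- $V(1,w)$ is strictly increasing in $|w|$. Indeed, $e^{-|\xi|^\alpha}|\xi|^{-\alpha-\gamma}$ is completely monotone in $|\xi|^2$, so it equals $\int_0^\infty e^{-r|\xi|^2}\nu(dr)$ for a positive measure $\nu$. Thus $V(1,w)-v_0=\int(4\pi r)^{-d/2}(1-e^{-|w|^2/4r})\nu(dr)$.

Fix $T=[A_1,A_2]$ with $0\le A_1<A_2$, and a continuous deterministic path $x:T\to\mathbb R^d$. Set
$$X^\lambda_t=u(t,\lambda x_t),\qquad w(s,t)=\frac{x_t-x_s}{|t-s|^{1/\alpha}},\qquad [x]_U=\sup_{s\ne t\in U}|w(s,t)|.$$
Let $P^\lambda$ be the law of $X^\lambda$ on $C(T)$, so that $P^0$ is the bifractional law. The numbers $\lambda,\mu$ will range over an arbitrary fixed interval $[0,\Lambda]$.

Let $h=|t-s|$ and $z=x_t-x_s$. By (3), $\mathbf E(X^\lambda_t-X^\lambda_s)^2=V(h,\lambda z)+O(h^2+|\lambda z|^2)$ as long as $s,t$ stay away from $0$. Since $\alpha-\beta<2$, for such $s,t$ we get
$$\mathbf E(X^\lambda_t-X^\lambda_s)^2=h^KV\big(1,\lambda w(s,t)\big)(1+o(1))\quad\text{as }h\to0.\tag{5}$$

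For $\lambda\neq\mu$, formula (3) also gives
$$\mathbf EX^\lambda_sX^\lambda_t-\mathbf EX^\mu_sX^\mu_t=-\tfrac12(\lambda^2-\mu^2)\,G(s,t,x_t-x_s),\tag{6}$$
where
$$G(s,t,z)=(2\pi)^{-d}\!\int\big(e^{-|t-s||\xi|^\alpha}-e^{-(t+s)|\xi|^\alpha}\big)\frac{\Theta(\xi\cdot z)}{|\xi|^{\alpha+\gamma}}d\xi,\qquad\Theta(r)=\frac{\cos\mu r-\cos\lambda r}{\lambda^2-\mu^2}.$$
As $G(t,t,0)=0$, the variances of $X^\lambda_t-X^\lambda_s$ and $X^\mu_t-X^\mu_s$ differ by $(\lambda^2-\mu^2)G(s,t,x_t-x_s)$.

We have $|\Theta(r)|\le r^2/2$, $|\Theta'(r)|\le|r|$ and $|\Theta''(r)-1|\le\Lambda^2r^2$. Let $\partial$ stand for $\partial_s$ or $\partial_t$, and let $\nabla$ act on $z$. Differentiating under the integral, we obtain for $h>0$ and $m=0,1,2$
$$|\partial^mG|\le C|z|^2h^{-\kappa-m},\quad|\partial^m\nabla G|\le C|z|h^{-\kappa-m},\quad|\nabla^2G-\ell(s,t)\mathrm{Id}|\le C|z|^2h^{-\kappa-2/\alpha}.\tag{7}$$
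Here $\ell(s,t)=c_*(h^{-\kappa}-(t+s)^{-\kappa})$, and $c_*>0$ depends only on $\alpha,\gamma,d$. In particular,
$$h^{-K}G(s,t,h^{1/\alpha}w)=\tfrac12h^\kappa\ell(s,t)|w|^2+O(|w|^4),\qquad h^\kappa\ell(s,t)\ge c\ \text{ if }s<t\le2s.\tag{8}$$

### 2.2. Localization

Consider finite sums $\varphi$ of functions $g(t)\psi(y)$, where $\psi\in C_c^\infty(\mathbb R^d)$ and $g$ is Lipschitz and compactly supported, with $g(0)=0$. Define $\zeta(\varphi)=W(f)$ by $\hat f=|\xi|^\gamma(\partial_t\hat\varphi+|\xi|^\alpha\hat\varphi)$. Duhamel's formula gives
$$\mathbf E\,\zeta(\varphi)u(t,y)=\varphi(t,y),\qquad\mathbf E\,\zeta(\varphi)^2=(2\pi)^{-d}\iint\big|\partial_t\hat\varphi+|\xi|^\alpha\hat\varphi\big|^2|\xi|^\gamma d\xi\,dt.\tag{9}$$

Let $\mathcal H^\mu$ be the closed linear span of $X^\mu$ in $L^2(\Omega)$. For an interval $U\subset T$, let $\Pi_U$ be the orthogonal projection on the closed span of the increments $X^\mu_t-X^\mu_s$, $s,t\in U$.

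**Lemma 1.** *If $Q$ is a Hilbert–Schmidt operator on $\mathcal H^\mu$, then*
$$\omega(h):=\sup_{|U|\le h}\|\Pi_UQ\Pi_U\|_{HS}\to0\quad\text{as }h\to0.$$

*Proof.* The variables $\zeta(\varphi)$ built from $g\in C_c^\infty(0,\infty)$ are dense in the Gaussian space of $W$. Indeed, if $W(f)$ is orthogonal to them, then $\partial_t\hat f=|\xi|^\alpha\hat f$ for almost every $\xi$, and square integrability forces $f=0$.

Fix $t_0\in T$ and $y_0=\mu x_{t_0}$. We claim that density persists if $\varphi$ is also required to be constant near $(t_0,y_0)$. This is automatic when $t_0=0$. If $t_0>0$, take a smooth product cutoff $\chi$ equal to $1$ near the origin, and put
$$\varphi_\varepsilon(t,y)=\big(\varphi(t,y)-\varphi(t_0,y_0)\big)\,\chi\big(\varepsilon^{-\alpha}(t-t_0),\varepsilon^{-1}(y-y_0)\big).$$
The functions $\varepsilon^{-1}\varphi_\varepsilon(t_0+\varepsilon^\alpha t,y_0+\varepsilon y)$ have a common compact support, and each of their derivatives is bounded uniformly in $\varepsilon$. Scaling in (9) gives $\mathbf E\zeta(\varphi_\varepsilon)^2\le C\varepsilon^{2+\beta-\alpha}\to0$. Since $\varphi-\varphi_\varepsilon$ is constant near $(t_0,y_0)$, the claim follows.

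If $\varphi$ is constant near $(t_0,y_0)$, then (9) and the continuity of $x$ show that $\zeta(\varphi)$ is orthogonal to all increments of $X^\mu$ near $t_0$. Therefore $\Pi_U\to0$ strongly as $U$ runs through shrinking neighborhoods of $t_0$, and so $\|\Pi_UQ\Pi_U\|_{HS}\to0$. This norm is monotone in $U$, and the compactness of $T$ finishes the proof. ∎

### 2.3. Dyadic increments and the energy of a path

Let $\mathcal D$ be the family of closed intervals obtained from $T$ by repeated bisection. Those of generation $k\ge0$ have length $h_k=2^{-k}|T|$. For $U\in\mathcal D$, let $\mathcal D_N(U)$ consist of the dyadic $I\subset U$ of generation at most $N$. We write $\mathcal D_N=\mathcal D_N(T)$, and $T_N$ for the set of endpoints of its members. For $I=[s,t]$, put $\Delta_If=f(t)-f(s)$ and
$$a_I=\frac{\Delta_Ix}{|I|^{1/\alpha}},\qquad Y^\lambda_I=\frac{\Delta_IX^\lambda}{|I|^{K/2}},\qquad\Gamma^\lambda_{IJ}=\mathbf E\,Y^\lambda_IY^\lambda_J.$$

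**Definition 1.** For $U\in\mathcal D_N$, let
$$\mathcal E_N(U)=\sum_{L\in\mathcal D_N(U)}b_L^2,\qquad b_L=\sum_{I\in\mathcal D_N(L)}\Big(\frac{|I|}{|L|}\Big)^\kappa|a_I|^2,$$
and let $\mathcal E_N=\mathcal E_N(T)$. The *energy* of $x$ is
$$\mathcal E(x)=\lim_{N\to\infty}\mathcal E_N=\sum_{L\in\mathcal D}\bigg(\frac1{|L|^\kappa}\sum_{I\in\mathcal D,\ I\subset L}\frac{|\Delta_Ix|^2}{|I|^K}\bigg)^2.$$

**Lemma 2.** *The matrix $\Gamma^0$ is a bounded operator on $\ell^2(\mathcal D)$.*

*Proof.* By (3), $X^0$ has the law of a multiple of $B_t-B_{-t}$, where $B$ is a two-sided fractional Brownian motion with Hurst parameter $K/2$. It is thus enough to treat $B$. For a step function $g$ with Fourier transform $\hat g$, the variance of $\int g\,dB$ is a multiple of $\|g\|_K^2=\int|\hat g(\tau)|^2|\tau|^{1-K}d\tau$.

Given coefficients $(c_I)$, let $g_k=h_k^{-K/2}\sum c_I\mathbf 1_I$ and $e_k^2=\sum c_I^2$, with both sums over generation $k$. The correlations of a fractional Gaussian noise with Hurst parameter below $\frac12$ are absolutely summable. Hence $\|g_k\|^2_{K'}\le C_{K'}h_k^{K'-K}e_k^2$ for each $K'\in(0,1)$. For $k\le m$ and a small fixed $\varepsilon>0$,
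$$|\langle g_k,g_m\rangle_K|\le\|g_k\|_{K-\varepsilon}\|g_m\|_{K+\varepsilon}\le C2^{-\varepsilon(m-k)/2}e_ke_m.$$
It follows that $\|\sum g_k\|_K^2\le C\sum e_k^2$. ∎

Let $\Sigma_\lambda$ be the covariance matrix of $(X^\lambda_t,\ t\in T_N\setminus\{0\})$. For a function $f$ on this set, with the convention $f(0)=0$, put
$$\mathcal Af=\big(f(A_1),\ (|I|^{-K/2}\Delta_If)_{I\in\mathcal D_N}\big).$$

**Lemma 3.** *If $[x]_T<\infty$, then $\Sigma_\lambda$ is invertible and $\Sigma_\lambda^{-1}\le C\mathcal A^\top\mathcal A$, with $C$ independent of $N$ and $\lambda$.*

*Proof.* It suffices to find, for each $f$, a function $\varphi$ with $\varphi(t,\lambda x_t)=f(t)$ on $T_N$ and $\mathbf E\zeta(\varphi)^2\le C|\mathcal Af|^2$. Indeed, by (9), projecting $\zeta(\varphi)$ on the observations then shows that $f$ lies in the range of $\Sigma_\lambda$ and that $f^\top\Sigma_\lambda^{-1}f\le\mathbf E\zeta(\varphi)^2$.

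On $T_N$, the function $f$ is the sum of an affine function and of $\sum_{I\in\mathcal D_{N-1}}c_I\psi_I$. Here $\psi_I$ is the tent function of height $1$ on $I$, and $c_I=\frac12(\Delta_{I'}f-\Delta_{I''}f)$, where $I',I''$ are the two halves of $I$. To handle the affine part, extend it to a compactly supported Lipschitz function vanishing at $0$, and multiply it by a spatial cutoff equal to $1$ on the range of $\lambda x$.

For the remaining part, choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on the ball of radius $\Lambda[x]_T$, and set
$$\varphi_k(t,y)=\sum_{|I|=h_k}c_I\psi_I(t)\,\chi\big(h_k^{-1/\alpha}(y-\lambda x_{\min I})\big),\qquad e_k^2=h_k^{-K}\sum_{|I|=h_k}c_I^2.$$
For $t\in I$, the cutoff attached to $I$ equals $1$ at $y=\lambda x_t$, so $\sum_k\varphi_k$ has the required values along the path. The time supports within one generation do not overlap, which gives
$$|\xi|^\gamma\int\big|\partial_t\hat\varphi_k+|\xi|^\alpha\hat\varphi_k\big|^2dt\le Ce_k^2\,h_k^{d/\alpha}\,\Phi(h_k^{1/\alpha}\xi)^2,\qquad\Phi(\xi)=(1+|\xi|^\alpha)|\xi|^{\gamma/2}|\hat\chi(\xi)|.$$
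By the Cauchy–Schwarz inequality in $t$, for $k\le m$,
$$|\mathbf E\,\zeta(\varphi_k)\zeta(\varphi_m)|\le C\|\Phi\|_1\|\Phi\|_\infty2^{-(m-k)d/(2\alpha)}e_ke_m.$$
Hence $\mathbf E\zeta(\sum\varphi_k)^2\le C\sum e_k^2\le C|\mathcal Af|^2$. ∎

## 3. Equivalence and singularity of the laws

### 3.1. Comparison of the covariances

For $\lambda\ne\mu$, put
$$D=\frac{\Gamma^\lambda-\Gamma^\mu}{\lambda^2-\mu^2},\qquad\|D\|_{U,N}^2=\sum_{I,J\in\mathcal D_N(U)}D_{IJ}^2.$$
The next estimate explains the form of the energy.

**Proposition 1.** *Let $U\in\mathcal D_N$ and $\eta=[x]_U<\infty$. There are constants $c,C,\eta_1>0$, depending only on $\alpha,\gamma,d,\Lambda$, such that:*

1. *$\|D\|^2_{U,N}\le C(1+\eta^4)\,\mathcal E_N(U)$;*
2. *if $\eta\le\eta_1$ and $\max U\le2\min U$, then $\|D\|^2_{U,N}\ge c\,\mathcal E_N(U)$.*

*Proof.* All the dyadic intervals in this proof belong to $\mathcal D_N(U)$. Write $\mathcal E=\mathcal E_N(U)$ and $S=\sum_I|a_I|^4$, so that $S\le\mathcal E$.

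*Step 1: oscillations.* Call $L'$ a neighbor of $L$ if $|L'|=|L|$ and $\operatorname{dist}(L,L')\le|L|$. There are at most five neighbors, counting $L$. Let $\mathcal N(L)$ be the family of their dyadic subintervals, and put
$$B_L=\sum_{I\in\mathcal N(L)}(|I|/|L|)^\kappa|a_I|^2.$$
Then $\sum_LB_L^2\le C\mathcal E$.

Let $r_L$ be the maximum of $|x_t-x_s|/|L|^{1/\alpha}$ over the points $s<t$ of $T_N$ that lie in neighbors of $L$. Each such $[s,t]$ is a nonoverlapping union of members of $\mathcal N(L)$, with at most five from each generation. Thus
$$r_L\le5\sum_{k\ge0}2^{-k/\alpha}\max\{|a_I|:I\in\mathcal N(L),\ |I|=2^{-k}|L|\}.$$
We apply the Cauchy–Schwarz inequality, using $2/\alpha=\kappa+K$, and then Jensen's inequality. This gives
$$r_L^2\le CB_L,\qquad\sum_Lr_L^4\le C\sum_L\sum_{I\in\mathcal N(L)}(|I|/|L|)^{1/\alpha}|a_I|^4\le CS.\tag{10}$$
Also $r_L\le5\eta$. Finally, since $K<1$,
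$$\sum_{I\in\mathcal N(L)}(|I|/|L|)^{2-K}\le C.\tag{11}$$

By symmetry we consider only pairs with $|J|\le|I|$. Such a pair is *far* if $\operatorname{dist}(I,J)\ge|I|$, and *near* otherwise. To a far pair we attach the interval $L\supset I$ with $|L|\le\operatorname{dist}(I,J)<2|L|$. To a near pair we attach $L=I$. In both cases $I,J\in\mathcal N(L)$, and we write $i=|I|/|L|$, $j=|J|/|L|$.

*Step 2: far pairs.* Let $\tilde x$ interpolate $x$ linearly between the endpoints of $I$, and likewise on $J$. By (6),
$$D_{IJ}=-\tfrac12(|I||J|)^{-K/2}\int_I\!\int_J\partial_s\partial_t\big[G(s,t,\tilde x_t-\tilde x_s)\big]dt\,ds.$$
On $I\times J$ we have $|L|\le|t-s|\le4|L|$ and $|\tilde x_t-\tilde x_s|\le r_L|L|^{1/\alpha}$. The chain rule and (7) yield
$$D_{IJ}=(ij)^{\kappa/2}\big(\ell_{IJ}\,a_I\cdot a_J+O(\eta^2|a_I||a_J|)\big)+R_{IJ}.\tag{12}$$
The first term comes from $\nabla^2G$, and $\ell_{IJ}$ is the mean of $\frac12|L|^\kappa\ell$ over $I\times J$. Thus $0\le\ell_{IJ}\le C$, and $\ell_{IJ}\ge c$ under the assumptions of point 2. The other three terms of the chain rule satisfy
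$$|R_{IJ}|\le C\big(r_L^2(ij)^{1-K/2}+r_L\,i^{1-K/2}j^{\kappa/2}|a_J|+r_L\,j^{1-K/2}i^{\kappa/2}|a_I|\big).$$
By (10) and (11),
$$\sum_{\rm far}R_{IJ}^2\le C\sum_L(r_L^4+r_L^2B_L)\le C\sqrt{S\mathcal E},\qquad\sum_{\rm far}(ij)^\kappa|a_I|^2|a_J|^2\le\sum_LB_L^2\le C\mathcal E.\tag{13}$$

*Step 3: near pairs.* Let $s$ be an endpoint of $L$, and let $g_s(t)=G(s,t,x_t-x_s)$. Suppose that $(L,J)$ is near. Let $M\subset L$ be the dyadic interval with endpoint $s$ such that
$$|M|\le\max(|J|,\operatorname{dist}(J,s))<2|M|.$$
Then $J\in\mathcal N(M)$. Either $s$ is an endpoint of $J$ and $|J|=|M|$, or $\operatorname{dist}(J,s)\ge|M|$. We use the bound on $G$ from (7) in the first case, and the bounds on $\partial G$ and $\nabla G$ in the second. In both cases,
$$|\Delta_Jg_s|\le C|M|^K\Big(r_M^2\frac{|J|}{|M|}+r_M|a_J|\Big(\frac{|J|}{|M|}\Big)^{1/\alpha}\Big).$$
Together with (10) and (11), this gives
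$$\sum_{J:\ (L,J)\text{ near}}\frac{|\Delta_Jg_s|^2}{|J|^K}\le C\sum_{M\subset L}|M|^K(r_M^4+r_M^2B_M)\le C\sum_{M\subset L}|M|^KB_M^2.\tag{14}$$
For $L=[s,s']$ we have $D_{LJ}=\frac12(|L||J|)^{-K/2}(\Delta_Jg_s-\Delta_Jg_{s'})$. Therefore
$$\sum_{\rm near}D_{IJ}^2\le C\sum_MB_M^2\sum_{L\supset M}(|M|/|L|)^K\le C\mathcal E.$$
With (12) and (13), this proves point 1.

*Step 4: the lower bound.* Put $\delta=\|D\|_{U,N}$. If $\eta$ is small, (8) gives $D_{II}\ge c|a_I|^2$, so $S\le C\delta^2$.

The nonnegative $d\times d$ matrix $\Xi_L=\sum_{I\subset L}(|I|/|L|)^\kappa a_Ia_I^\top$ has trace $b_L$, whence $b_L^2\le d\operatorname{tr}\Xi_L^2$. Any dyadic $M\supset I\cup J$ is at least as long as the interval attached to the pair. Consequently,
$$\mathcal E\le d\sum_{I,J}(a_I\cdot a_J)^2\sum_{M\supset I\cup J}\Big(\frac{|I||J|}{|M|^2}\Big)^\kappa\le C\sum_{|J|\le|I|}(ij)^\kappa(a_I\cdot a_J)^2.$$
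In the last sum, the near pairs contribute at most $\sum_L|a_L|^2B_L\le C\sqrt{S\mathcal E}$. By (12) and (13), the far pairs contribute at most $C(\delta^2+\eta^4\mathcal E+\sqrt{S\mathcal E})$. Hence
$$\mathcal E\le C\big(\delta^2+\eta^4\mathcal E+\delta\sqrt{\mathcal E}\big).$$
Since $\mathcal E$ is a finite sum, this gives $\mathcal E\le C\delta^2$ for small $\eta$. ∎

### 3.2. The criterion

Let $P^\lambda_N$ be the law of $X^\lambda$ on $T_N$. Let $\mathcal K_N(\lambda,\mu)$ be the sum of the two Kullback–Leibler divergences between $P^\lambda_N$ and $P^\mu_N$.

**Proposition 2.** *If $[x]_T<\infty$, then $\mathcal K_N(\lambda,\mu)\le C(\lambda-\mu)^2\mathcal E_N$, with $C$ independent of $N,\lambda,\mu$.*

*Proof.* Let $F=\Sigma_\lambda-\Sigma_\mu$. By Lemma 3,
$$\mathcal K_N(\lambda,\mu)=\tfrac12\operatorname{tr}\big(\Sigma_\mu^{-1}F\Sigma_\lambda^{-1}F\big)\le C\|\mathcal AF\mathcal A^\top\|_{HS}^2.$$
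The matrix $\mathcal AF\mathcal A^\top/(\lambda^2-\mu^2)$ is $D$ bordered by one row and one column. Their entries are $0$ in the corner and $-\frac12|J|^{-K/2}\Delta_Jg_{A_1}$ elsewhere. We bound $D$ by Proposition 1, and the border by (14) with $L=U=T$. ∎

We recall the Feldman–Hájek theorem (see [4]). The laws of two continuous centered Gaussian processes $X,X'$ are either equivalent or singular. If they are equivalent, there is a symmetric Hilbert–Schmidt operator $Q$ on the closed span of $X$ such that
$$\mathbf EX'_sX'_t-\mathbf EX_sX_t=\mathbf E[(QX_s)X_t].\tag{15}$$

The following proposition is our main result.

**Proposition 3.** *Let $x:T\to\mathbb R^d$ be continuous and let $\lambda>\mu\ge0$. Then $P^\lambda$ and $P^\mu$ are equivalent if $\mathcal E(x)<\infty$, and singular if $\mathcal E(x)=\infty$.*

*In particular, $(u_{\theta,\sigma}(t,x_t))_{t\in T}$ is equivalent in law to the bifractional process $(u_{\theta,\sigma}(t,0))_{t\in T}$ if and only if $\mathcal E(x)<\infty$.*

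*Proof.* Suppose that $\mathcal E(x)<\infty$. The first inequality in (10) was proved without using $\eta$. Together with the continuity of $x$, it gives $[x]_T\le C\mathcal E(x)^{1/4}$. By Proposition 2, the martingales $dP^\lambda_N/dP^\mu_N$ and $dP^\mu_N/dP^\lambda_N$ are bounded in $L\log L$ under $P^\mu$ and $P^\lambda$, respectively. They are therefore uniformly integrable, and the laws are equivalent.

Conversely, suppose that the laws are equivalent. Take $Q$ from (15) with $X=X^\mu$, $X'=X^\lambda$, and take $\omega$ from Lemma 1. In the rest of the proof, constants may depend on $\lambda,\mu$. We have
$$\big|\mathbf E(X^\lambda_t-X^\lambda_s)^2-\mathbf E(X^\mu_t-X^\mu_s)^2\big|\le\omega(|t-s|)\,\mathbf E(X^\mu_t-X^\mu_s)^2.\tag{16}$$

*Step 1: $\sup_{|U|\le h}[x]_U\to0$ as $h\to0$.* Fix an interior point $s$ of $T$. By (5) and (16), the ratio $V(1,\lambda w)/V(1,\mu w)$ at $w=w(s,t)$ tends to $1$ as $t\downarrow s$. This ratio is continuous in $w$ and exceeds $1$ for $w\neq0$. At infinity it tends to $(\lambda/\mu)^{\alpha-\beta}\in(1,\infty]$. Hence $w(s,t)\to0$ for this $s$.

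Now fix a small $\eta>0$, and consider the convex set
$$\mathcal O_h=\{(s,t)\in T^2:\ 0<t-s\le h,\ t\le2s\}.$$
If $|w|=\eta$ at some point of $\mathcal O_h$, then (8) and (16) give $c\eta^2\le\omega(h)$. Here we used that $\mathbf E(X^\mu_t-X^\mu_s)^2\le C(t-s)^K$ at such a point, by (3) and (7). So for small $h$, the continuous function $|w|$ omits the value $\eta$ on $\mathcal O_h$. By the previous paragraph it takes a smaller value there. Thus $|w|<\eta$ on all of $\mathcal O_h$.

If $t>2s$ and $t-s\le h$, we sum the increments between the points $\max(s,2^{-k}t)$, $k\ge0$, and get $|w(s,t)|\le C\eta$. This completes Step 1.

From now on, let $U\in\mathcal D$ be so short that $[x]_U\le\min(1,\eta_1)$, and that either $\max U\le2\min U$ or $\min U=0$. Let $N$ be at least the generation of $U$.

*Step 2: an upper bound for $D$.* Define $\mathcal S:\ell^2(\mathcal D_N(U))\to\mathcal H^\mu$ by $\mathcal Sc=\sum c_IY^\mu_I$. On $\mathcal D_N(U)$ we have $\Gamma^\mu=\mathcal S^*\mathcal S$ and $\Gamma^\lambda-\Gamma^\mu=\mathcal S^*\Pi_UQ\Pi_U\mathcal S$. Lemma 2, and Proposition 1 for the pair $(\mu,0)$ when $\mu>0$, give
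$$\|\mathcal S\|_{op}^2\le\|\Gamma^0\|_{op}+\|\Gamma^\mu-\Gamma^0\|_{U,N}\le C\big(1+\mathcal E_N(U)^{1/2}\big).$$
Therefore
$$\|D\|_{U,N}\le C\,\omega(|U|)\big(1+\mathcal E_N(U)^{1/2}\big).\tag{17}$$

*Step 3: a lower bound for $D$.* We claim that
$$\mathcal E_N(U)\le C\big(1+\|D\|_{U,N}^2\big).\tag{18}$$
If $\max U\le2\min U$, this follows from Proposition 1. If $\min U=0$, let $L_k=[0,2^{-k}|U|]$ and let $U_k$ be the right half of $L_k$. As long as $L_k$ has generation less than $N$,
$$|a_{L_k}|\le2^{-1/\alpha}(|a_{L_{k+1}}|+|a_{U_k}|),\qquad b_{L_k}=|a_{L_k}|^2+2^{-\kappa}(b_{L_{k+1}}+b_{U_k}).$$
In generation $N$ we have $b_{L_k}=|a_{L_k}|^2\le1$. Take the $\ell^4$ norm in the first relation and the $\ell^2$ norm in the second. Since $|a_{U_k}|^2\le b_{U_k}$, we get $\sum_kb_{L_k}^2\le C(1+\sum_kb_{U_k}^2)$. Hence $\mathcal E_N(U)\le C(1+\sum_k\mathcal E_N(U_k))$. Point 2 of Proposition 1 applies to each $U_k$, and (18) follows.

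*Step 4: conclusion.* The constants in (17) and (18) do not depend on $U$ or $N$, and together they give
$$\mathcal E_N(U)^{1/2}\le C+C\omega(|U|)\big(1+\mathcal E_N(U)^{1/2}\big).$$
Choose a generation in which $C\omega(|U|)\le\frac12$. Then $\sup_N\mathcal E_N(U)<\infty$ for every $U$ of that generation. For each of the finitely many longer intervals $L$, the number $b_L$ is a fixed constant plus a fixed linear combination of these $b_U$. Thus $\mathcal E(x)<\infty$.

The last assertion of the proposition follows from (4) by taking $\mu=0$. ∎

### 3.3. The paths with finite energy

Put $S_N=\sum_{I\in\mathcal D_N}|a_I|^4$. For the space-time white noise, the condition $\kappa>\frac12$ below means $\alpha<2$. For $\alpha\le\frac43$ it holds for every admissible noise.

**Proposition 4.**

1. *If $\kappa>\frac12$, then $S_N\le\mathcal E_N\le CS_N$.*
2. *If $\alpha\le\frac43$, then $\mathcal E(x)<\infty$ only for constant $x$.*
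3. *If $\alpha>\frac43$, then $\mathcal E(x)<\infty$ implies (2). The converse holds when $\kappa>\frac12$.*
4. *If $x$ is Hölder continuous of order $\nu>\max(\frac1\alpha+\frac14,\frac{1+K}2)$, then $\mathcal E(x)<\infty$. For $\alpha>\frac43$ this covers all Lipschitz paths.*

*Proof.* The bound $S_N\le\mathcal E_N$ always holds. By the Cauchy–Schwarz inequality,
$$b_L\le\sum_{k\ge0}2^{-k(\kappa-\frac12)}\Big(\sum_{I\in\mathcal D_N(L),\ |I|=2^{-k}|L|}|a_I|^4\Big)^{1/2}.$$
Minkowski's inequality now gives point 1.

If $\Delta_Jx\neq0$ for some $J\in\mathcal D$, Hölder's inequality shows that each later generation $k$ contributes at least $h_k^{3-4/\alpha}|J|^{-3}|\Delta_Jx|^4$ to $\sum|a_I|^4$. This proves point 2.

For point 3 we use the following result of Kamont [9]; see also [11, Theorem 2.2]. If $\frac1p<r<1$ and $x$ is continuous, then
$$\sum_{I\in\mathcal D}|I|^{1-rp}|\Delta_Ix|^p\asymp\iint_{T^2}\frac{|x_t-x_s|^p}{|t-s|^{1+rp}}\,ds\,dt.$$
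With $p=4$ and $r=\frac1\alpha+\frac14$, the left side is $\lim_NS_N$.

Under the assumption of point 4, $b_L\le C|L|^{2\nu-2/\alpha}\sum_k2^{k(1+K-2\nu)}\le C|L|^{2\nu-2/\alpha}$. These bounds are square summable over $\mathcal D$. ∎

**Remark 1.** For the classical equation with white noise, $\kappa=K=\frac12$, and (2) is not sufficient. Take $T=[0,1]$, $p>0$ and
$$x_t=\sum_{k\ge1}2^{-3k/4}k^{-p}\operatorname{dist}(2^kt,\mathbb Z).$$
In generation $m\ge2$ we have $\Delta_Ix=2^{-m}\sum_{k<m}\pm2^{k/4}k^{-p}$, and the two halves of an interval differ only in the last sign. So the mean of $|\Delta_Ix|^2$ over these two halves is of exact order $2^{-3m/2}m^{-2p}$. It follows that (2) holds if and only if $p>\frac14$. On the other hand,
$$\mathcal E(x)\asymp\sum_{k\ge1}\Big(\sum_{m\ge k}m^{-2p}\Big)^2.$$
The law along this path is therefore equivalent to the bifractional law if and only if $p>\frac34$.

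## 4. Estimation of the drift when the volatility is unknown

In this section $\alpha$, $\gamma$, $d$ and the path are known. We denote by $P_{\theta,\sigma}$ the law of $(u_{\theta,\sigma}(t,x_t))_{t\in T}$.

### 4.1. Identifiability

**Proposition 5.** *Assume that $d=1$, or that $x$ is differentiable at some interior point of $T$, or that $\mathcal E(x)<\infty$. Let $(\theta,\sigma)\ne(\theta',\sigma')$. Then $P_{\theta,\sigma}$ and $P_{\theta',\sigma'}$ are equivalent if*
$$\mathcal E(x)<\infty\quad\text{and}\quad\sigma^2\theta^{-\beta/\alpha}=\sigma'^2\theta'^{-\beta/\alpha},$$
*and singular in all other cases.*

*Proof.* We use (4). If $\rho=\rho'$, then $\lambda\ne\lambda'$ and Proposition 3 applies.

Let $\rho\neq\rho'$. There are pairs $s_n<t_n$, bounded away from $0$, with $t_n-s_n\to0$ and $w(s_n,t_n)\to0$. This is clear at a point of differentiability. If $\mathcal E(x)<\infty$, it follows from $\sum|a_I|^4<\infty$. If $d=1$, then either $x$ is monotone on some interval, and hence differentiable somewhere, or it repeats a value on every interval.

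By (5), along these pairs the ratio of the variances of the increments under the two laws tends to $\rho^2/\rho'^2\ne1$. If the laws were equivalent, (15) and Lemma 1 would force this ratio to tend to $1$. ∎

### 4.2. An estimator based on weighted quadratic variations

We now observe the process at the $n+1$ points of $T_N$, where $n=2^N$. We assume:

**(H)** $A_1>0$, $\kappa>\frac12$, the path lies on a straight line, $\sup_{|U|\le h}[x]_U\to0$ as $h\to0$, and $\mathcal E(x)=\infty$.

The true value $\lambda=\theta^{-1/\alpha}$ is assumed to be interior to a given interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. All sums below run over $\mathcal D_N$, and a bar denotes the average over $\mathcal D_N$. Put
$$Z_I=\frac{\big(\Delta_Iu_{\theta,\sigma}(\cdot,x_\cdot)\big)^2}{\mathbf E(\Delta_IX^0)^2},\qquad m_I(\lambda)=\frac{\Gamma^\lambda_{II}}{\Gamma^0_{II}},\qquad\pi_I=|a_I|^2-\overline{|a|^2}.$$
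Since $\mathbf EZ_I=\rho^2m_I(\lambda)$, we eliminate $\rho$ by comparing
$$R_N=\frac{\sum\pi_IZ_I}{\bar Z}\qquad\text{with}\qquad\Psi_N(\lambda)=\frac{\sum\pi_Im_I(\lambda)}{\bar m(\lambda)}.$$
Let $\hat\lambda_N$ minimize $|R_N-\Psi_N(\cdot)|$ over $[\lambda_-,\lambda_+]$, and define $\hat\theta_N=\hat\lambda_N^{-\alpha}$.

**Proposition 6.** *Under (H), there are deterministic numbers $s_N\asymp\mathcal E_N^{-1/2}$ such that $(\hat\theta_N-\theta)/s_N$ converges in distribution to a standard normal variable.*

*Proof.* By Proposition 4 and (H), $S_N\asymp\mathcal E_N\to\infty$. Moreover $a_I\to0$ as $|I|\to0$, so $S_N=o(2^N)$ and $\overline{|a|^2}\to0$.

*Step 1: the weights.* For an interval $I$ with halves $I',I''$, we have $a_I=2^{-1/\alpha}(a_{I'}+a_{I''})$. These three vectors are collinear and $\alpha>1$, so their lengths can be equal only if they all vanish. By homogeneity and compactness,
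$$\min_{r\in\mathbb R}\sum_{J\in\{I,I',I''\}}(|a_J|^2-r)^2\ge c\sum_{J\in\{I,I',I''\}}|a_J|^4.$$
Each interval belongs to one or two such triples. Hence $\sum\pi_I^2\asymp S_N$.

*Step 2: the function $\Psi_N$.* By (5) and (8), uniformly on $[\lambda_-,\lambda_+]$,
$$|m_I(\lambda)-1|\le C|a_I|^2,\qquad m_I'(\lambda)=\frac{c_*\lambda}{v_0}|a_I|^2(1+o(1))\quad\text{as }|I|\to0.$$
Thus $\bar m\to1$ and $\bar m'\to0$. We have $\sum\pi_I=0$, $\sum\pi_I|a_I|^2=\sum\pi_I^2$ and $S_N\to\infty$. The Cauchy–Schwarz inequality then gives $\sum\pi_Im_I=O(S_N)$ and, uniformly in $\lambda$,
$$\Psi_N'(\lambda)\sim\sum\pi_Im_I'(\lambda)\sim\frac{c_*\lambda}{v_0}\sum\pi_I^2\asymp S_N.\tag{19}$$

*Step 3: the variances.* Write $\Gamma^\lambda=\Gamma^0+\lambda^2D$. Lemma 2 gives $\sum_J(\Gamma^0_{IJ})^2\le C$, and Proposition 1 gives $\sum D_{IJ}^2\le CS_N$. So for any weights $q_I$,
$$\operatorname{Var}\sum q_I(Y^\lambda_I)^2=2\sum q_Iq_J(\Gamma^\lambda_{IJ})^2\le C\sum q_I^2+CS_N\max q_I^2.$$
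Since $\Gamma^0_{II}\asymp1$, we get $\operatorname{Var}\bar Z\le C2^{-N}$. Likewise, the variable
$$H_N=\rho^{-2}\sum\pi_I(Z_I-\mathbf EZ_I)$$
has variance $\tau_N^2\le CS_N$. As $S_N2^{-N/2}=o(S_N^{1/2})$, it follows that
$$R_N-\Psi_N(\lambda)=H_N+o_P(S_N^{1/2}).\tag{20}$$
By Proposition 2, the Fisher information of $P^\lambda_N$ is at most $CS_N$. The Cramér–Rao inequality and (19) then give $\tau_N^2\ge c(\sum\pi_Im_I')^2/S_N\ge cS_N$.

*Step 4: asymptotic normality.* Let $q$ be the diagonal matrix with entries $q_I=\pi_I/\Gamma^0_{II}$. In law, $H_N=\sum_j\nu_j(\xi_j^2-1)$. Here the $\xi_j$ are independent standard normal variables and the $\nu_j$ are the eigenvalues of $(\Gamma^\lambda)^{1/2}q(\Gamma^\lambda)^{1/2}$. We have
$$\max_j|\nu_j|\le\big\||q|^{1/2}\Gamma^\lambda|q|^{1/2}\big\|_{op}\le C+C\Big(\sum|q_I||q_J|D_{IJ}^2\Big)^{1/2}.$$
The $q_I$ are bounded. Given $\varepsilon>0$, for large $N$ they are at most $\varepsilon$ in absolute value outside a fixed finite set of intervals. The last sum is therefore at most $C_\varepsilon+C\varepsilon S_N$, and so $\max_j|\nu_j|=o(\tau_N)$. By Lyapunov's theorem, $H_N/\tau_N$ is asymptotically standard normal.

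By (19) and (20), with probability tending to one, $\hat\lambda_N$ is the unique solution of $\Psi_N(\hat\lambda_N)=R_N$. The mean value theorem and the delta method give the claim with $s_N=\alpha\theta\tau_N/(\lambda\Psi_N'(\lambda))$. ∎

This rate cannot be improved.

**Proposition 7.** *Assume $[x]_T<\infty$ and $\mathcal E(x)=\infty$, and fix $(\theta,\sigma)$. There are $c>0$ and parameters $(\theta_N,\sigma_N)\to(\theta,\sigma)$ with the following property. For large $N$, every estimator of the drift based on the observations on $T_N$ has error at least $c\,\mathcal E_N^{-1/2}$ with probability at least $\frac14$, under $(\theta,\sigma)$ or under $(\theta_N,\sigma_N)$.*

*Proof.* In (4), keep $\rho$ fixed and replace $\lambda$ by $\lambda+\delta\mathcal E_N^{-1/2}$. This defines $(\theta_N,\sigma_N)$, with $|\theta_N-\theta|\asymp\mathcal E_N^{-1/2}$. For small $\delta$, Proposition 2 and Pinsker's inequality bound the total variation distance between the two laws by $\frac12$. Le Cam's two-point argument [16, Chapter 2] gives the conclusion. ∎

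**Remark 2.** Let $A_1>0$ and $x_t=vt$ with $v\ne0$. Then $S_N\asymp\sum_{k\le N}2^{k(4/\alpha-3)}$, and (H) holds exactly when $\alpha\le\frac43$. By Propositions 6 and 7, the optimal rate is $n^{\frac32-\frac2\alpha}$ for $\alpha<\frac43$ and $(\log n)^{-1/2}$ for $\alpha=\frac43$, whatever the spatial correlation of the noise. For $\alpha>\frac43$, Propositions 4 and 5 rule out consistent estimation of $\theta$ when $\sigma$ is unknown.

## 5. Conclusion

The link between the fractional heat equation and the bi-fBm survives a motion of the observation point, up to equivalence, precisely when the path has finite energy. When the energy is infinite, the motion separates the parameters that a fixed sensor confuses. Under (H), the truncated energy $\mathcal E_N$ gives the exact order of the information on the drift.

Some statistical questions remain open. Outside (H), and in particular for $\kappa\le\frac12$, we decide singularity but do not find the optimal rate. For $d\ge2$ and nowhere differentiable paths of infinite energy, Proposition 3 settles only the pairs of parameters with the same value of $\sigma^2\theta^{-\beta/\alpha}$. It would also be interesting to treat a sensor that records local averages, as in [2], or one whose path is adapted to the observations.
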